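# COMPRESSED SENSING WITH TIGHT ANALYSIS OPERATORS: BEST AND WORST CASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how stably a signal in $\mathbf R^d$ can be decoded from $m<d$ linear measurements when the model is the union of the $k$-dimensional cosparse subspaces of an analysis operator $\Omega$. For every tight $\Omega$, we prove that the $\ell_2$-$\ell_2$ instance optimality constant is at least $\sqrt{d/m}$, and at least a constant times $\sqrt{d/m}\,(d/k)^{k/(2m)}$. For $m\ge4k$, the second bound is attained, up to constants in front and in the exponent, by tight operators in general position with any number $p\ge d$ of rows. These operators admit restricted isometries with $O(k\log(ed/k))$ rows even when they have exponentially many subspaces. At the other extreme, consider any equal-norm tight $\Omega$ whose redundancy is bounded and at least $3/2$, and whose coherence is $O(d^{-1/2})$. Then the constant is exponential in $d/m$, already for $k=1$. We also extend the first bound to non-tight operators, in terms of their condition number.

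***Index Terms***— Instance optimality, cosparse analysis model, null space property, restricted isometry property, tight frames

## 1. INTRODUCTION

Let $\Sigma\subset\mathbf R^d$ be a finite union of subspaces and let $M$ be an encoder with $m<d$ rows. Throughout, $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean. A decoder $\Delta$ is *$\ell_2$-$\ell_2$ instance optimal* with constant $C$ if

$$\|\Delta(Mx)-x\|\le C\operatorname{dist}(x,\Sigma)\quad\text{for all }x. \tag{1}$$

Extending the work of Cohen *et al* [1] on sparse vectors, Peleg, Gribonval and Davies [2] related (1) to the null space property (NSP)

$$\|h\|\le C'\operatorname{dist}(h,\Sigma+\Sigma)\quad\text{for all }h\in\operatorname{Ker}M. \tag{2}$$

If $C(M)$ denotes the best constant in (2), then the best constant in (1) lies between $C(M)$ and $2C(M)$ [2, Theorem 1]. The number $1/C(M)$ is the sine of the smallest angle between $\operatorname{Ker}M$ and $\Sigma+\Sigma$. Writing $Q$ for the orthogonal projection onto the row space of $M$, we therefore have

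$$C(M)=\sup_{0\ne z\in\Sigma+\Sigma}\|z\|/\|Qz\|. \tag{3}$$

A second measure of stability comes from the restricted isometry property (RIP),

$$\alpha\|z\|^2\le\|Mz\|^2\le\beta\|z\|^2\quad\text{for all }z\in\Sigma+\Sigma. \tag{4}$$

With the best constants, we call $b(M)=\sqrt{\beta/\alpha}$ the *distortion* of $M$. It also measures the strength of the $M$-norm guarantee of [2], since on $\Sigma+\Sigma$ the largest ratio of the $M$-norm to the $\ell_2$ norm is $1+b(M)$.

Our subject is the cosparse analysis model [3]. Let $\Omega\in\mathbf R^{p\times d}$ have rank $d$ and rows $\omega_i$. A *$k$-flat* is a $k$-dimensional subspace of the form $\operatorname{Ker}\Omega_\Lambda$, where $\Lambda$ selects rows. From now on, $1\le k<d$ and $\Sigma$ is the union of the $k$-flats. We call $\Omega$ *tight* if $\Omega^T\Omega=I$, and *in general position* if any $d$ rows are independent. In general position, $\Sigma$ is the set of signals for which $\Omega x$ has at least $d-k$ zeros. Otherwise it is a subset of that set, so our lower bounds apply to both.

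For sparse vectors, (1) forces $m\ge d/C^2$ [1]. Lemma 1 of [2] gives an analogue when $\Sigma+\Sigma$ contains $d$ unit vectors with a good lower frame bound. This covers finite differences. For operators in general position, however, the authors note that they have no control of the frame bound. Bourrier *et al* [4] treat many further models by finding an orthonormal basis or a tight frame among the differences, but their analysis example is again the finite-difference operator.

For the RIP, a number of measurements of order $k$ plus the logarithm of the number of subspaces is sufficient [5]. In general position with $p\ge2d$, this is at least of order $d$. Giryes, Plan and Vershynin [6] showed that such a cost can be real. They proved that noise is amplified exponentially in $d/m$ for two operators: the 2D finite differences and a redundant Gaussian matrix.

Our goal is to find the range of possible behaviours over all tight operators. Section 2 shows that the flats of a tight operator reproduce exactly certain averages over coordinate subspaces. This settles the case left open in [2]. Section 3 shows that the $k\log(d/k)$ cost of sparsity also persists. Section 4 constructs operators in general position that match these bounds, so the Gaussian result of [6] does not extend to all such operators. Section 5 shows that exponential instability does hold for deterministic tight operators, under assumptions on their row norms, redundancy and coherence.

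## 2. AN AVERAGING IDENTITY AND $\ell_2$-$\ell_2$ INSTANCE OPTIMALITY

Instead of selecting $d$ vectors from the model, we use all its flats, weighted by squared volumes. These weights form a determinantal measure, and the exterior algebra below is the standard description of such measures [7].

For a symmetric matrix $H$, let $H_V$ be its compression to a subspace $V$. Let $e_n(H)$ be the sum of its principal minors of order $n$, which does not depend on the orthonormal basis.

**Lemma 1.** *Let $\Omega$ be tight. There is a random $k$-flat $V$ such that, for every symmetric $H$,*

$$\mathbf E\det H_V=e_k(H)\Big/\binom dk. \tag{5}$$

*If $2k\le d$, there is also a random $2k$-dimensional sum of two $k$-flats that satisfies (5) with $2k$ in place of $k$.*

*Proof.* By the Cauchy–Binet formula, $\wedge^{d-k}\Omega$ has orthonormal columns. Its rows are the products $\bigwedge_{i\in\Lambda}\omega_i$ with $|\Lambda|=d-k$. Let $\xi_\Lambda\in\wedge^k\mathbf R^d$ be their images under the Hodge isometry. Then

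$$\sum_\Lambda\xi_\Lambda\xi_\Lambda^T=I. \tag{6}$$

A nonzero $\xi_\Lambda$ is the exterior product of a basis of the $k$-flat $V=\operatorname{Ker}\Omega_\Lambda$. Hence

$$\langle\xi_\Lambda,(\wedge^kH)\xi_\Lambda\rangle=\|\xi_\Lambda\|^2\det H_V.$$

By (6), these numbers sum to $\operatorname{tr}\wedge^kH=e_k(H)$. Choosing $\Lambda$ with probability $\|\xi_\Lambda\|^2/\binom dk$ gives (5).

By (6) and bilinearity, the operator

$$\sum_{\Lambda,\Lambda'}(\xi_\Lambda\wedge\xi_{\Lambda'})(\xi_\Lambda\wedge\xi_{\Lambda'})^T$$

is the same for every tight $\Omega$. Taking $\Omega=I$ shows that it equals $\binom{2k}kI$. Each nonzero product represents a direct sum of two flats, so the same trace computation proves the second claim. □

Applying (5) to $I+tH$ and differentiating at zero gives

$$\mathbf E\operatorname{tr}H_V=(k/d)\operatorname{tr}H. \tag{7}$$

We can now bound the NSP constant for an arbitrary operator.

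**Theorem 1.** *Let $\Omega$ have singular values $0<\sigma_1\le\dots\le\sigma_d$ and condition number $\kappa=\sigma_d/\sigma_1$. Let $M$ have $m<d$ rows.*

*I. For every $k$,*

$$C(M)^2\ge\frac{\sum_{i\le d}\sigma_i^{-2}}{\sum_{i\le m}\sigma_i^{-2}}\ge1+\frac{d-m}{\kappa^2m}. \tag{8}$$

*In particular, $C(M)^2\ge d/m$ when $\Omega$ is tight.*

*II. If $\Omega$ is tight and $2k\le d$, then $C(M)^{-2}$ is at most the smallest root of the Jacobi polynomial*

$$f(t)=\sum_{j=0}^{2k}\binom mj\binom{d-m}{2k-j}(1-t)^j(-t)^{2k-j}.$$

*For $k=1$ this reads*

$$C(M)^{-2}\le\frac md\left(1-\sqrt{\frac{d-m}{m(d-1)}}\right). \tag{9}$$

*Proof.* Enlarging the row space can only decrease $C(M)$, so we may assume that $Q$ has rank $m$.

Put $G=\Omega^T\Omega$ and apply (6), with $k=1$, to the tight operator $\Omega G^{-1/2}$. Each vector $z_\Lambda=G^{-1/2}\xi_\Lambda$ is zero or spans a 1-flat of $\Omega$. Every 1-flat lies in a $k$-flat, so $z_\Lambda\in\Sigma$. Moreover, $\sum z_\Lambda z_\Lambda^T=G^{-1}$. By (3),

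$$\operatorname{tr}G^{-1}=\sum_\Lambda\|z_\Lambda\|^2\le C(M)^2\operatorname{tr}(QG^{-1})\le C(M)^2\sum_{i\le m}\sigma_i^{-2}.$$

This proves (8).

For II, note that $f(t)=e_{2k}(Q-tI)$. This is a multiple of the derivative of order $d-2k$ of $\det(Q-tI)$, so its roots are real. If $t<C(M)^{-2}$, then $Q-tI$ is positive definite on every sum of two flats, and Lemma 1 gives $f(t)>0$. For $k=1$, $f$ is proportional to

$$t^2-\frac{2m}d\,t+\frac{m(m-1)}{d(d-1)},$$

which gives (9). □

For $\Omega=I$, inequality (9) is a form of the Welch bound [8]. Jacobi polynomials arise in a similar way, as averages over coordinate subsets, in restricted invertibility [9]. What Lemma 1 adds is that the same averages are available for every tight $\Omega$.

Rescaling the rows of $\Omega$ does not change $\Sigma$, so (8) may be applied with the most favourable rescaling. The condition number disappears if both sides of (1) are measured in the analysis domain, as in [2, Corollary 1] with $A=\Omega$. Indeed, the substitution $x'=G^{1/2}x$ turns the corresponding NSP into that of a tight operator. In that setting, $m\ge d/C^2$ holds for every $\Omega$ of rank $d$.

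## 3. A LOWER BOUND FOR THE GENERALIZED RESTRICTED ISOMETRY PROPERTY

We next show that the model of a tight operator contains many separated points. The projections of the rows onto a flat $V$ form a tight operator on $V$, whose flats are flats of $\Omega$. Lemma 1 can therefore be applied inside $V$ and iterated. The following estimate describes one step. We fix $\eta=1/144$.

**Lemma 2.** *Let $V$ be a flat of a tight operator. Draw a flat $V'\subset V$ as in Lemma 1, with $\dim V'\le\eta\dim V$. Independently, draw $x$ uniformly from the unit sphere of a fixed $k$-dimensional subspace $E\subset V$. Then*

$$\mathbf P\big(\operatorname{dist}(x,V')\le\eta\big)\le48^{-k}.$$

*Proof.* Write $P_E$ and $P_{V'}$ for the orthogonal projections, and let $\tau_1,\dots,\tau_k\in[0,1]$ be the eigenvalues of $(P_{V'})_E$. Given $V'$, the event has the same probability as

$$\sum_i(1-\tau_i-\eta^2)g_i^2\le0,$$

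where the $g_i$ are independent standard Gaussians. The exponential Markov inequality, with parameter $1/(4\eta^2)$, bounds this probability by

$$\prod_i\frac{\sqrt2\,\eta}{\sqrt{\eta^2+1-\tau_i}}\le(\sqrt2\,\eta)^k\prod_i(1+\tau_i/\eta).$$

Here each factor, being convex in $\tau_i$, was bounded using its values at 0 and 1.

The compressions $(P_{V'})_E$ and $(P_E)_{V'}$ have the same nonzero eigenvalues. The last product thus equals $\det(I+P_E/\eta)_{V'}$. Let $S$ be a uniformly random subset of $\{1,\dots,\dim V\}$ of size $\dim V'$. By (5), in a basis that diagonalizes $P_E$, the mean of this determinant is

$$\sum_{T\subset\{1,\dots,k\}}\eta^{-|T|}\,\mathbf P(T\subset S)\le2^k.$$

Finally, $2\sqrt2\,\eta\le1/48$. □

Iterating this estimate leads to the main result of the section.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every tight $\Omega$ and every $M$ with $m<d$ rows,*

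$$C(M)\ge c\sqrt{\frac dm}\left(\frac dk\right)^{k/(2m)},\qquad b(M)\ge c\left(\frac dk\right)^{k/(2m)}. \tag{10}$$

*Proof.* We may assume $m\ge k$, since otherwise both quantities are infinite. Put $J=\lfloor\log_{144}(d/k)\rfloor$. If $J=0$, the claims follow from Theorem 1 and from $b(M)\ge1$. Suppose that $J\ge1$.

Use Lemma 1 successively to draw flats

$$\mathbf R^d=V_0\supset V_1\supset\dots\supset V_J,\qquad\dim V_j=144^{J-j}k\quad(j\ge1).$$

Then draw $x$ uniformly from the unit sphere of $V_J$. By (7), $\mathbf E\|Qx\|^2\le m/d$.

Let $\pi_j(y,r)$ be the probability, given $V_{j-1}$, that a fresh draw of the $j$th flat passes within distance $r$ of $y$. Conditioning on all the flats and applying Lemma 2 with $E=V_J$ gives $\mathbf E\,\pi_j(x,\eta)\le48^{-k}$. By two applications of Markov's inequality, with probability at least $1/2$,

$$\|Qx\|^2\le\frac{4m}d\quad\text{and}\quad\frac1J\sum_{j=1}^J\pi_j(x,\eta)\le12^{-k}. \tag{11}$$

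Let $\mathcal N$ be a maximal $\eta/2$-separated set of unit vectors $y\in\Sigma$ with $\|Qy\|^2\le4m/d$. For $y\in\mathcal N$ define

$$Z(y)=\prod_{j=1}^J\frac{\mathbf 1\{\operatorname{dist}(y,V_j)\le\eta/2\}}{\pi_j(y,\eta/2)},$$

with $0/0=0$. Successive conditioning shows that $\mathbf EZ(y)\le1$.

On the event (11), some $y\in\mathcal N$ lies within $\eta/2$ of $x$. For this $y$, all the indicators equal one and $\pi_j(y,\eta/2)\le\pi_j(x,\eta)$. The arithmetic–geometric mean inequality gives $Z(y)\ge12^{kJ}$. Hence

$$|\mathcal N|\ge\mathbf E\sum_{y\in\mathcal N}Z(y)\ge\frac12\,12^{kJ}\ge\frac12\left(\frac d{144k}\right)^{k/2}. \tag{12}$$

As in [6], we finish by comparing volumes. A $\rho$-separated subset of a ball of radius $r$ in $\mathbf R^m$ has at most $(1+2r/\rho)^m$ points. Applied to $Q\mathcal N$ and to $M\mathcal N$, this gives

$$|\mathcal N|\le\big(1+1152\,C(M)\sqrt{m/d}\big)^m,\qquad|\mathcal N|\le\big(1+576\,b(M)\big)^m.$$

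Both $C(M)\sqrt{m/d}$ and $b(M)$ are at least one. Together with (12) and $k\le m$, this proves (10). □

Bounded distortion thus requires at least of order $k\log(ed/k)$ measurements for every tight operator, just as it does for $k$-sparse vectors.

## 4. OPERATORS IN GENERAL POSITION THAT MATCH THE BOUNDS

An operator in general position has $\binom p{d-k}$ distinct $k$-flats. For $p\ge2d$ and $k\le d/2$, this is at least $2^{d/2}$, which suggests that much stronger lower bounds should hold. We show that they do not. The construction uses the familiar device, basic to tropical geometry [10], of taking the entries to be different powers of a small parameter.

**Theorem 3.** *For every $p\ge d$ and $\varepsilon>0$, there is a tight $\Omega\in\mathbf R^{p\times d}$ in general position such that, for every $k$, each unit vector of $\Sigma+\Sigma$ is within $\varepsilon$ of a $2k$-sparse vector. If $d$ divides $p$, the squared row norms can be taken within $\varepsilon$ of $d/p$.*

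It would not be enough to place each flat near a coordinate subspace, because the normalized difference of two nearby signals could then point anywhere. The proof controls the sums of flats directly.

*Proof.* Fix a surjection $\phi:\{1,\dots,p\}\to\{1,\dots,d\}$, with fibres of equal size if $d$ divides $p$. Choose real numbers $a_{ij}$, linearly independent over $\mathbf Q$, such that $a_{i\phi(i)}<a_{ij}$ for $j\ne\phi(i)$. Consider $X(t)=(t^{a_{ij}})$ as $t\to0^+$.

Distinct monomials in the entries become distinct powers of $t$. Every nonzero polynomial in the entries is therefore asymptotic to one of its terms. In particular, $X(t)$ is in general position for small $t$. Also, if two nonzero polynomials have no monomial in common, then one of them is negligible compared with the other.

For a set $\Gamma$ of $d-1$ rows, let $q_\Gamma$ be the vector of signed maximal minors of $X_\Gamma$. It spans $\operatorname{Ker}X_\Gamma$. Its $j$th coordinate has degree zero in the entries of column $j$, and is homogeneous of degree one in the entries of each other column.

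Fix $\Gamma_1,\dots,\Gamma_r$ with $r\le d$. For $|S|=r$, let $f_S$ be the minor of $[q_{\Gamma_1}\cdots q_{\Gamma_r}]$ on the coordinates $S$. Each monomial of $f_S$ has degree $r-1$ in column $j$ of $X$ when $j\in S$, and degree $r$ otherwise. Different sets $S$ thus give polynomials with no common monomial. Unless they all vanish identically, one of them dominates all the others.

The $f_S$ are the Plücker coordinates of the span of $q_{\Gamma_1},\dots,q_{\Gamma_r}$. This span therefore converges to a coordinate subspace of dimension $r$. There are finitely many such families, so the convergence is uniform over them.

A $k$-flat $\operatorname{Ker}X_\Lambda$ is spanned by $k$ of the vectors $q_\Gamma$: extend $\Lambda$ to $d$ rows and omit each added row in turn. Every sum of two $k$-flats thus has a basis of at most $2k$ such vectors. This proves the approximation property for $X(t)$ when $t$ is small.

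It remains to make the operator tight. Let $n_i$ be the size of the fibre of $\phi$ containing $i$, and divide row $i$ by $t^{a_{i\phi(i)}}\sqrt{n_i}$. This leaves the flats unchanged. Row $i$ of the resulting matrix $Y(t)$ tends to $n_i^{-1/2}$ times the $\phi(i)$th canonical vector, so $G(t)=Y^TY\to I$. The matrix $\Omega=YG^{-1/2}$ is tight and in general position, and its flats are the images of the previous ones under $G^{1/2}$. Taking $t$ small proves all the claims. □

To draw consequences, we need a standard upper bound.

**Lemma 3.** *Suppose that $\Sigma+\Sigma$ lies in a union of $N$ subspaces of dimension $2k$, and that $4k\le m<d$. Then some $M$ with $m$ rows satisfies $C(M)\le16e\sqrt{d/m}\,N^{2/m}$.*

*Proof.* For $m\ge n\ge2$, the least singular value of an $m\times n$ standard Gaussian matrix is below $u(m-n+1)/(e\sqrt m)$ with probability at most $u^{m-n+1}$ [11, Proposition A.3]. Take $M$ Gaussian, $n=2k$ and $u=N^{-2/m}/2$. By a union bound, with probability at least $3/4$,

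$$\|Mz\|\ge\frac{u\sqrt m}{2e}\|z\|\quad\text{on }\Sigma+\Sigma.$$

Since $\mathbf E\|M\|\le2\sqrt d$, we have $\|M\|\le4\sqrt d$ with probability at least $1/2$. Now use $\|Qz\|\ge\|Mz\|/\|M\|$ in (3). □

**Corollary 1.** *Let $p\ge d>m$. Each of the following is achieved by some $\Omega\in\mathbf R^{p\times d}$ in general position and some $M$ with $m$ rows.*

*I. If $m\ge4k$: $\Omega$ is tight and $C(M)\le60\sqrt{d/m}\,(d/k)^{4k/m}$.*

*II. If $\kappa\ge1$, $0<\varepsilon<1$ and $m\ge c_0\varepsilon^{-2}k\log(ed/k)$, where $c_0$ is an absolute constant: $\Omega$ has condition number $\kappa$ and*

$$C(M)^2\le(1+\varepsilon)\left(1+\frac{d-m}{\kappa^2m}\right).$$

*For $\kappa=1$, in addition, $\Omega$ is tight and $b(M)\le1+\varepsilon$.*

*III. If $k=1$, $m\ge2$ and $\mathbf R^m$ has an equiangular tight frame of $d$ vectors: $\Omega$ is tight and (9) is arbitrarily close to an equality.*

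*Proof.* By Theorem 3 and uniform continuity on the sphere, estimates for fixed matrices on $2k$-sparse vectors pass to $\Sigma+\Sigma$ with an arbitrarily small loss.

For I, apply Lemma 3 to the sparse model, with $N\le(ed/2k)^{2k}$, and note that $8e^2<60$.

For II, let $M$ select the first $m$ coordinates. The RIP of random orthogonal projections [12] provides an orthogonal matrix $O$ such that

$$(1+\varepsilon/2)^{-1}\le(d/m)\|MOw\|^2\le1+\varepsilon/2$$

for all $2k$-sparse unit vectors $w$. Put $T=\operatorname{diag}(\kappa I_m,I_{d-m})\,O$ and take $\Omega_0$ from Theorem 3. The operator $\Omega=\Omega_0T^{-1}$ has condition number $\kappa$, and its flats are the images under $T$ of those of $\Omega_0$. For $w$ as above,

$$\frac{\|Tw\|^2}{\|MTw\|^2}\le1+\frac{(1+\varepsilon/2)d/m-1}{\kappa^2}\le(1+\varepsilon/2)\left(1+\frac{d-m}{\kappa^2m}\right).$$

Both assertions follow.

For III, let the columns of $M$ be the frame, scaled so that $MM^T=I$. The smallest eigenvalue of every $2\times2$ principal submatrix of $Q$ equals the right-hand side of (9). □

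Part II explains why the frame bound in [2] could not be controlled by general position alone. With $\kappa^2\ge d/m$, there are operators in general position for which $\ell_2$-$\ell_2$ instance optimality holds with a bounded constant and $O(k\log(ed/k))$ measurements. By (8), a bounded constant requires $\kappa^2$ to be at least of this order.

## 5. INCOHERENT OPERATORS

When $p>d$, the operators constructed in Theorem 3 have nearly parallel rows. We now show that redundant operators with well separated rows behave in the opposite way.

**Theorem 4.** *For every $R>1$ there is $c_R>0$ with the following property. Let $K\ge1$, and let $\Omega$ be tight with*

$$p\le Rd,\qquad\|\omega_i\|^2\le2/3,\qquad\langle\omega_i,\omega_j\rangle^2\le K/d\quad(i\ne j).$$

*Then, for every $k$ and every $M$ with $m<d$ rows,*

$$\min\{C(M),b(M)\}\ge\frac12\exp\left(\frac{c_R\,d}{mK\log^3(eK)}\right). \tag{13}$$

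The idea is that the model contains a signal orthogonal to a random set of rows, so the large analysis coefficients must occur in many patterns. Incoherence allows only few patterns of small size. We show this by Maurey's empirical method, used for a related purpose in [13]. An encoder with few rows and small distortion allows only few patterns of large size.

*Proof.* It suffices to treat $k=1$. It also suffices to bound $b=b(M)$, because replacing the rows of $M$ by an orthonormal basis of their span gives a matrix of distortion at most $C(M)$. Put

$$D=d/K,\qquad L=\log(eK),\qquad\delta=1/(4R).$$

The symbols $\lesssim$ and $\gtrsim$ hide factors depending only on $R$. We must show that $m\log(2b)\gtrsim D/L^3$. We shall choose small constants $c_1$ and $c_2$, then a large constant $A$, in this order and depending only on $R$. Since $m\log(2b)\ge\log2$, we may assume $D\ge AL^3$.

*Step 1: normalization.* Let $P=\Omega\Omega^T$. Every $y=\Omega x$ satisfies $y=Py$. Hence $y=By$, where $B_{ii}=0$ and $B_{ij}=P_{ij}/(1-P_{ii})$ for $j\ne i$. Since $P$ is an orthogonal projection, the assumptions give

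$$|B_{ij}|\le3/\sqrt D,\qquad\|B\|\le3. \tag{14}$$

Let $y_1^*\ge y_2^*\ge\cdots$ be the magnitudes of the entries of $y$. For $1\le s\le p$, define

$$\mathcal Y_s=\{y\in\Omega\Sigma:\ y_s^*=1,\ \ y_i^*\le(s/i)^{3/4}\text{ for all }i\}.$$

Every nonzero $y\in\Omega\Sigma$ has a multiple in some $\mathcal Y_s$: choose $s$ to maximize $s^{3/4}y_s^*$.

Let $y^{(n)}$ retain the $n$ entries of $y$ of largest magnitude, or all of them if $n\ge p$. For $y\in\mathcal Y_s$,

$$\|y^{(n)}\|_1\le4s^{3/4}n^{1/4},\qquad\|y-y^{(n)}\|^2\le2s^{3/2}n^{-1/2}. \tag{15}$$

With $n=\lceil D\rceil$, (14) and (15) give $1\le\|By\|_\infty\le19s^{3/4}D^{-1/4}$. Thus $\mathcal Y_s$ is empty unless

$$s\ge D^{1/3}/60. \tag{16}$$

*Step 2: some $\mathcal Y_s$ has many patterns.* Say that $w\in\mathbf R^p$ *approximates* $y\in\mathcal Y_s$ if $|w_i-y_i|\ge1/2$ for at most $\delta s/4$ indices. Let $N_s$ be the least number of vectors needed to approximate all of $\mathcal Y_s$, and fix such a family for each $s$.

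Let $S(w)$ index the $s$ entries of $w$ of largest magnitude. If $w$ approximates $y$, then at least $s-\delta s/4$ of these entries exceed $1/2$ in magnitude. At most $\delta s/4$ of those sit at zeros of $y$. Hence $y$ has at most $\delta s/2$ zeros in $S(w)$.

Include each row in a set $\Lambda$ independently with probability $\delta$. With probability at least $3/4$, we have $|\Lambda|<d$. In that case $\operatorname{Ker}\Omega_\Lambda$ contains a 1-flat, so some element of some $\mathcal Y_s$ vanishes on $\Lambda$. Its approximant satisfies $|\Lambda\cap S(w)|\le\delta s/2$. For fixed $w$, Chernoff's bound gives this event probability at most $e^{-\delta s/8}$. Therefore

$$\sum_{s\ge D^{1/3}/60}N_se^{-\delta s/8}\ge3/4.$$

If $A$ is large enough, it follows that some $s$ satisfies (16) and

$$\log N_s>\delta s/16. \tag{17}$$

We fix this $s$.

*Step 3: $s>c_1D/L^2$.* Suppose instead that $u=s/D\le c_1/L^2$. Take

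$$n=\lceil(2304/\delta)^2s\rceil,\qquad a=4s^{3/4}n^{1/4},$$

so that $s\le a\lesssim s$. For $y\in\mathcal Y_s$, (14) and (15) give $\|y-By^{(n)}\|^2\le\delta s/128$. At most $\delta s/8$ entries of this difference have magnitude $1/4$ or more.

The vector $By^{(n)}$ is a convex combination of the $2p$ columns of $[aB,\,-aB]$. Sample $r$ columns independently with these weights, and let $w$ be their average. By (14) and Hoeffding's inequality, each entry of $w-By^{(n)}$ has magnitude at least $1/4$ with probability at most $2\exp(-rD/(288a^2))$. Choose

$$r=\left\lceil\frac{288a^2}D\log\frac{16p}{\delta s}\right\rceil.$$

The expected number of such entries is then at most $\delta s/8$, so some outcome $w$ approximates $y$. Counting multisets of columns gives

$$N_s\le\big(e(1+2p/r)\big)^r.$$

Put $\lambda=L+\log(1/u)$. Since $p/s\le RK/u$, we have $su\le r\lesssim1+su\lambda$ and $p/r\le RK/u^2$. Using (16),

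$$\frac{\log N_s}s\lesssim\frac\lambda s+u\lambda^2\le\frac{60(L+\log D)}{D^{1/3}}+2c_1+2u\log^2(1/u).$$

Recall that $u\le c_1$ and $D\ge AL^3$. The right-hand side is therefore arbitrarily small when $c_1$ is small and $A$ is large. This contradicts (17).

*Step 4: using the encoder.* Put $\theta=c_2/L\le1$ and $h=\lceil\theta s\rceil\le s$. By Step 3, $\theta s\ge c_1c_2A\ge1$, so $h\le2\theta s$.

For $y\in\mathcal Y_s$, round the entries of $y^{(h)}$ to the nearest integers. The resulting vector $v$ is $h$-sparse, and (15) gives

$$\|v\|_1\le5s,\qquad\|y-v\|^2\le3s/\sqrt\theta. \tag{18}$$

The number of possible vectors $v$ is at most

$$\binom ph2^h\binom{5s+h}h\le(10p/h)^{2h}.$$

Since $p/h\le RKL^3/(c_1c_2)$, the logarithm of this number is at most

$$4c_2\left(4+\log\frac{10R}{c_1c_2}\right)s.$$

This is at most $\delta s/32$ when $c_2$ is small enough.

Among the vectors $y\in\mathcal Y_s$ that give the same $v$, choose a maximal $(\sqrt{\delta s}/4)$-separated subset. Its members approximate all the vectors in that class. The map $\Omega$ is an isometry, and differences of the underlying signals lie in $\Sigma+\Sigma$. Hence (4), (18) and the volume bound in $\mathbf R^m$ show that the subset has at most $(1+28b\,\delta^{-1/2}\theta^{-1/4})^m$ members.

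Summing over $v$ and comparing with (17), we obtain

$$\delta s/32<m\log\big(1+28b\,\delta^{-1/2}\theta^{-1/4}\big)\lesssim mL\log(2b).$$

Step 3 now gives $m\log(2b)\gtrsim D/L^3$. □

For fixed $R$ and $K$, the exponent in (13) has no logarithmic loss. It is also of the largest possible order, since Lemma 3 applies to any operator with $N\le4^p$. This gives the following.

**Corollary 2.** *Under the assumptions of Theorem 4, and for $4k\le m<d$, the quantity $\log\big(2\inf_MC(M)\big)$ is of order $d/m$, with constants depending only on $R$ and $K$.*

Examples with $K=1$ include every equiangular tight frame with $3d/2\le p\le Rd$. They also include the identity stacked on an orthonormal Hadamard or discrete cosine matrix and divided by $\sqrt2$. For these operators, bounded distortion requires a number of measurements proportional to $d$, even when the model is a union of lines.

For $k=1$, the dependence on $K$ is optimal up to logarithms. To see this, take $K$ dividing $d$ and form a block-diagonal operator from $K$ copies of the cosine example in dimension $d/K$. It satisfies the assumptions with this $K$. Each 1-flat lies in a single block, so $O(d/K+\log K)$ random measurements give bounded distortion [5].

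## 6. CONCLUSIONS

The $\ell_2$-$\ell_2$ obstruction known for sparse vectors holds, with the same constant, for every tight analysis operator. For other operators it weakens with the condition number as in (8), and this bound on the NSP constant is asymptotically attained when $m\gg k\log(ed/k)$.

Among tight operators of bounded redundancy, the number of measurements needed for bounded distortion ranges from order $k\log(ed/k)$ to order $d$. General position is compatible with the lower end. Equal row norms, redundancy at least $3/2$ and coherence $O(d^{-1/2})$ force the upper end.

We have not determined the best constant in the exponent of (10). We also do not know whether $\Omega=I$ exactly minimizes the optimal NSP constant among tight operators, outside the case of Corollary 1.III.

## 7. REFERENCES

[1] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, no. 1, pp. 211–231, 2009.

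[2] T. Peleg, R. Gribonval, and M. E. Davies, "Compressed sensing and best approximation from unions of subspaces: beyond dictionaries," in *Proc. EUSIPCO*, 2013.

[3] S. Nam, M. E. Davies, M. Elad, and R. Gribonval, "The cosparse analysis model and algorithms," *Appl. Comput. Harmon. Anal.*, vol. 34, no. 1, pp. 30–56, 2013.

[4] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez, and R. Gribonval, "Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014, arXiv:1311.6239.

[5] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 4, pp. 1872–1882, 2009.

[6] R. Giryes, Y. Plan, and R. Vershynin, "On the effective measure of dimension in the analysis cosparse model," *IEEE Trans. Inf. Theory*, vol. 61, no. 10, 2015, arXiv:1410.0989.

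[7] R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS*, vol. 98, pp. 167–212, 2003.

[8] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[9] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families III: sharper restricted invertibility estimates," *Israel J. Math.*, vol. 247, pp. 519–546, 2022.

[10] D. Speyer and B. Sturmfels, "The tropical Grassmannian," *Adv. Geom.*, vol. 4, no. 3, pp. 389–411, 2004.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, no. 2, pp. 217–288, 2011.

[12] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, no. 3, pp. 253–263, 2008.

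[13] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, no. 8, pp. 1025–1045, 2008.
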